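\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{natbib,fullpage,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\xs}{x^{\star}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\innr}[1]{\langle#1\rangle}
\newcommand{\half}{\tfrac12}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[theorem]
\newtheorem{apptheorem}{Theorem}[section]
\newtheorem{remark}{Remark}

\begin{document}

\title{Analyzing Shifted First-Order Methods by Comparing Models:\\ Short Proofs of the Same Worst-Case Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhou, So and Cheng derived accelerated methods for smooth strongly convex problems from a shifted objective. We reprove their contraction theorems, with the same constants and over the whole range of admissible parameters, by comparing an upper quadratic model of the shifted objective with a tangent plane. For the generalized triple momentum method, one chain of three elementary inequalities suffices. For the accelerated SVRG and SAGA variants, we observe that the next iterate is the gradient of the gap between the two models of the sampled function. This bounds the iterate for every sample separately, and the analysis needs neither a mirror descent lemma nor a variance bound.
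\end{abstract}

\section{Introduction}

Consider the finite-sum problem
\[
\min_{x\in\R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),
\]
in which every $f_i$ is $L$-smooth and $\mu$-strongly convex, $0<\mu<L$, and let $\xs$ be its solution. \citet{ZSC} study it through the shifted functions
\[
h_i(x)=f_i(x)-f_i(\xs)-\innr{\nabla f_i(\xs),x-\xs}-\frac\mu2\norm{x-\xs}^2,\qquad h=\frac1n\sum_{i=1}^n h_i .
\]
Their main results are three contraction theorems, one per oracle, for the methods G-TM, BS-SVRG and BS-Point-SAGA. An appendix adds a fourth, for BS-SAGA. We prove all four from the definitions, together with the parameter choices that turn them into rates.

The usual analysis of an accelerated gradient method tracks function values along the momentum step and distances along the mirror step. In the stochastic case it also bounds the second moment of the gradient estimator. The estimates are then added, and their cross terms are made to cancel. We start instead from the fact that a tangent plane of a smooth convex function lies below each of its upper quadratic models, and we compare the two at a single test point. This has the following consequences.
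\begin{itemize}
\item For G-TM, the contraction follows from the tangent inequality, Jensen's inequality and the descent lemma, written in one line, and the expansion of one square. No interpolation condition is invoked.
\item For BS-SVRG and BS-SAGA, the gap between the two models is a nonnegative quadratic whose gradient at the test point is a multiple of the next iterate. The resulting bound is linear in the sampled function, so its expectation can be read off.
\item For BS-SVRG, one explicit Lyapunov function serves all admissible parameters. The analytic parameter choice is verified without studying derivatives of the constraints.
\end{itemize}
The methods, the forms of the Lyapunov functions and the rates are those of \citet{ZSC}. Our contribution is the argument.

Section~\ref{sec:gap} contains the only lemma. Sections~\ref{sec:det}, \ref{sec:vr} and~\ref{sec:prox} treat the deterministic, incremental gradient and incremental proximal oracles. Section~\ref{sec:compare} compares the proofs with the existing ones. Complete proofs are in the appendices.

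\subsection{Notations and Definitions}

The norm is Euclidean and $\kappa=L/\mu$. Indices $i_k$ are drawn independently and uniformly from $[n]=\{1,\dots,n\}$, and $\E_{i_k}$ averages over $i_k$ given the past. From the assumptions we use only the standard bounds
\[
\frac\mu2\norm{u-x}^2\le f_i(u)-f_i(x)-\innr{\nabla f_i(x),u-x}\le\frac L2\norm{u-x}^2 .
\]
For a parameter $\alpha>0$ we put
\[
\rho=\Big(1+\frac\mu\alpha\Big)^{-2},\qquad
M_\alpha(z,y,\mathcal G)=\frac{\alpha z+\mu y-\mathcal G}{\alpha+\mu}.
\]
The point $M_\alpha(z,y,\mathcal G)$ minimizes $\innr{\mathcal G,\cdot}+\frac\alpha2\norm{\cdot-z}^2+\frac\mu2\norm{\cdot-y}^2$, which is how \citet{ZSC} write this step. Finally,
\[
V(x)=h(x)-\frac{1}{2(L-\mu)}\norm{\nabla h(x)}^2 .
\]

\subsection{Related Work}

The triple momentum method is due to \citet{TM}, and the term $V$ appears in the Lyapunov function of \citet{RMM}. Later treatments of this method and its extensions \citep{ITEM,AM,ProxITEM} form a weighted sum of the interpolation inequalities of \citet{THG} and verify an algebraic identity. \citet{PPR} give Lyapunov proofs of this kind for the optimized gradient method and a strongly convex variant. Our proof for G-TM uses the same Lyapunov function as \citet{RMM} and \citet{ZSC}.

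For finite sums, SVRG \citep{SVRG} was directly accelerated by \citet{Katyusha}. The analysis there combines a mirror descent lemma with a variance bound, and \citet{ZSC} adapt this pattern to the shifted objective. \citet{ZTSC} later simplified the parameter constraints of BS-SVRG by changing to a loopless algorithm, for the parameter family that has $\delta=0$ in our notation. We keep the original algorithm and all its parameters. We have not seen the next iterate identified with the gradient of a model gap in earlier work.

Point-SAGA was introduced by \citet{PointSAGA}. \citet{CR} gave a short analysis by squaring the optimality condition of the proximal step, and we follow them in Section~\ref{sec:prox}.

\section{Comparing Two Models}\label{sec:gap}

\paragraph{Normalization.} The theorems are stated in the original units. In this section and in the proofs we assume
\[
\xs=\mathbf 0,\qquad L-\mu=1 .
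\]
This loses no generality. Translate the variable, divide each $f_i$ and $\alpha$ by $L-\mu$, and multiply the parameters $\tau_z$ and $c_1$ below by $L-\mu$. The translated iterates and the constraints do not change, and each Lyapunov function is multiplied by a positive constant.

Let $\psi$ be $h$ or one of the $h_i$. Then $\psi(\mathbf 0)=0$, $\nabla\psi(\mathbf 0)=\mathbf 0$, and for all $x,y,u$,
\begin{equation}\label{sandwich}
\underbrace{\psi(y)+\innr{\nabla\psi(y),u-y}}_{\text{tangent plane at }y}\;\le\;\psi(u)\;\le\;
\underbrace{\psi(x)+\innr{\nabla\psi(x),u-x}+\half\norm{u-x}^2}_{\text{upper model at }x}.
\end{equation}
In particular, $\psi$ is convex and nonnegative. Write $\hat x=x-\nabla h(x)$. The upper model of $h$ at $x$ equals $V(x)+\half\norm{u-\hat x}^2$, so $V(x)$ is the height of its vertex. Hence, for all $v$,
\begin{equation}\label{vertex}
h(\hat x+v)\le V(x)+\half\norm v^2,\qquad h(v)\le\half\norm v^2,\qquad V(x)\ge0 .
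\end{equation}

\begin{lemma}[Model gap]\label{lem:gap}
Fix $x,y$, and let $Q_\psi(u)$ be the upper model at $x$ minus the tangent plane at $y$, as in \eqref{sandwich}. Then, for every $u$,
\begin{equation}\label{gap}
\half\norm{\nabla Q_\psi(u)}^2\le Q_\psi(u),\qquad\text{where }\ \nabla Q_\psi(u)=u-x+\nabla\psi(x)-\nabla\psi(y).
\end{equation}
In particular, for every $y$,
\begin{equation}\label{star}
\half\norm{\nabla\psi(y)}^2\le\psi(y)\le\innr{\nabla\psi(y),y}-\half\norm{\nabla\psi(y)}^2 .
\end{equation}
\end{lemma}

The two-line proof is in Appendix~\ref{app:gap}.

\begin{remark}
At $u=x$, \eqref{gap} is the classical interpolation condition, and the proof is the textbook one \citep[Theorem 2.1.5]{Nesterov}. The two statements are equivalent. What matters here is the freedom to choose $u$. The difference $\nabla h_i(x)-\nabla h_i(y)$ is the random part of a variance-reduced estimator, so a suitable $u$ turns $\nabla Q_{h_i}(u)$ into the entire update.
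\end{remark}

\section{Deterministic Objectives}\label{sec:det}

Let $n=1$. The first method is Algorithm~\ref{alg:gtm}.

\begin{algorithm}[ht]
\caption{G-TM \citep{ZSC}}\label{alg:gtm}
\begin{algorithmic}[1]
\REQUIRE $\alpha_k>0$, $\tau^x_k\in(0,1)$, $\tau^z_k>0$, and $y_{-1},z_0\in\R^d$.
\FOR{$k=0,1,\dots$}
\STATE $y_k=\tau^x_kz_k+(1-\tau^x_k)y_{k-1}+\tau^z_k\big(\mu(y_{k-1}-z_k)-\nabla f(y_{k-1})\big)$.
\STATE $z_{k+1}=M_{\alpha_k}\big(z_k,y_k,\nabla f(y_k)\big)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[{\citealp[Theorem 1]{ZSC}}]\label{thm:gtm}
Let $T_k=V(y_{k-1})+\frac\lambda2\norm{z_k-\xs}^2$. Suppose that iteration $k$ of Algorithm~\ref{alg:gtm} uses
\[
\tau^z_k=\frac{1-\tau^x_k}{L-\mu},\qquad 2\alpha_k\ge L\tau^x_k-\mu,\qquad \Big(1+\frac\mu{\alpha_k}\Big)^2(1-\tau^x_k)\le1 .
\]
Then $T_{k+1}\le(1+\mu/\alpha_k)^{-2}\,T_k$, where both sides use $\lambda=(\tau^x_k-\mu\tau^z_k)(\alpha_k+\mu)^2/\alpha_k$.
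\end{theorem}

The proof is in Appendix~\ref{app:gtm}. It also applies when $\mu=0$ and a minimizer exists. The constant choice $\alpha=\sqrt{L\mu}-\mu$, $\tau^x=(2\sqrt\kappa-1)/\kappa$ makes both inequality constraints tight and gives $\lambda=2L\mu/(L-\mu)$. Since $V\ge0$, iterating yields
\[
\frac\mu2\norm{z_K-\xs}^2\le\Big(1-\frac1{\sqrt\kappa}\Big)^{2K}\Big(\frac{\kappa-1}{2\kappa}V(y_{-1})+\frac\mu2\norm{z_0-\xs}^2\Big).
\]

\section{Finite Sums with Incremental Gradient Oracle}\label{sec:vr}

Both methods of this section take $\alpha>0$ and $\tau_x\in(0,1)$. We set
\begin{equation}\label{params}
\tau_z=\frac{\tau_x}{\mu}-\frac{\alpha(1-\tau_x)}{\mu(L-\mu)},\qquad
\delta=\Big(\frac\alpha\mu+1\Big)-\Big(\frac\alpha\mu+\kappa\Big)\tau_x .
\end{equation}
The proofs are in Appendix~\ref{app:vr}.

\subsection{BS-SVRG}

\begin{algorithm}[ht]
\caption{BS-SVRG \citep{ZSC}}\label{alg:svrg}
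\begin{algorithmic}[1]
\REQUIRE $\alpha,\tau_x$, epoch length $m$, and $z^0_0=\tilde x_0\in\R^d$. Let $\widetilde\omega=\sum_{k=0}^{m-1}\rho^{-k}$.
\FOR{$s=0,1,\dots$}
\FOR{$k=0,\dots,m-1$}
\STATE $y^s_k=\tau_xz^s_k+(1-\tau_x)\tilde x_s+\tau_z\big(\mu(\tilde x_s-z^s_k)-\nabla f(\tilde x_s)\big)$.
\STATE Draw $i_k$ and set $z^s_{k+1}=M_\alpha\big(z^s_k,\,y^s_k,\,\nabla f_{i_k}(y^s_k)-\nabla f_{i_k}(\tilde x_s)+\nabla f(\tilde x_s)\big)$.
\ENDFOR
\STATE Set $z^{s+1}_0=z^s_m$. Independently, let $\tilde x_{s+1}=y^s_k$ with probability $\rho^{-k}/\widetilde\omega$, $0\le k<m$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

For $c_1\in[0,\frac1{2(L-\mu)}]$, let
\[
W(x)=h(x)-c_1\norm{\nabla h(x)}^2\ge V(x)\ge0,\qquad T_s=W(\tilde x_s)+\frac\lambda2\norm{z^s_0-\xs}^2 .
\]
Below, $\E$ is conditional on the state at the start of epoch $s$.

\begin{theorem}[{\citealp[Theorem 2]{ZSC}}]\label{thm:svrg}
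Suppose that the parameters of Algorithm~\ref{alg:svrg} satisfy
\[
\textup{(a)}\ \ 1-\tau_x\le\rho^m,\qquad\qquad\textup{(b)}\ \ (1+\tau_x)^2(1-\tau_x)\ge4\delta^2 .
\]
Then $\E[T_{s+1}]\le\rho^mT_s$ with $\lambda=\frac{\alpha^2(1-\tau_x)}{\widetilde\omega(L-\mu)}\rho^{-m}$ and $c_1=\frac{1-\tau_x}{4(L-\mu)}$. More generally, the contraction holds for every $c_1\in[0,\frac1{2(L-\mu)}]$ such that
\begin{equation}\label{disc}
(1-\tau_x)\big(\tau_x+2(L-\mu)c_1\big)\big(1-2(L-\mu)c_1\big)\ge\delta^2 .
\end{equation}
\end{theorem}

The original proof uses $c_1=0$ when $\delta=0$, and otherwise a value for which \eqref{disc} is an equality. Both are covered. The following two parameter choices also come from \citet{ZSC}, who take $m=2n$.

\begin{proposition}[Large condition number]\label{prop:ill}
Let $2\le m\le\frac34\kappa$ and $c=2+\sqrt3$. Then \textup{(a)} and \textup{(b)} hold for
\[
\alpha=\sqrt{cm\mu L}-\mu,\qquad \tau_x=\Big(1-\frac1{c\kappa}\Big)\frac{\sqrt{cm\kappa}}{\sqrt{cm\kappa}+\kappa-1}.
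\]
\end{proposition}

Here $\rho\le\exp(-2/\sqrt{cm\kappa})$. With $m=2n$, the contraction factor is therefore at most $1/e$ per $\sqrt{1.87\,n\kappa}$ inner iterations.

\begin{proposition}[Small condition number]\label{prop:well}
Let $m>\frac34\kappa$, $\alpha=\frac32L-\mu$ and $\tau_x=(1-\frac1{6m})\frac{3\kappa}{5\kappa-2}$. Then $\E[T_{s+1}]\le\half T_s$ with $\lambda=\frac{2\alpha^2(1-\tau_x)}{\widetilde\omega(L-\mu)}$ and any $c_1$ as in Theorem~\ref{thm:svrg}.
\end{proposition}

Their numerical choice $\tau_x=\frac{\alpha+\mu}{\alpha+L}$ has $\delta=0$, so (b) is automatic. Condition (a) then reads $(1+\frac\mu\alpha)^{2m}\frac{L-\mu}{\alpha+L}\le1$. The left side decreases strictly from $\infty$ to $0$ in $\alpha$, so the best $\alpha$ is the unique one giving equality.

\subsection{BS-SAGA}

The SAGA variant replaces the common anchor by one stored point per component. The test point then depends on the sample. This causes no difficulty, since Lemma~\ref{lem:gap} is applied before any averaging. The method, its guarantee and the proof are in Appendix~\ref{app:saga}.

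\section{Finite Sums with Incremental Proximal Oracle}\label{sec:prox}

Let $\operatorname{prox}^\alpha_i(z)$ be the minimizer of $f_i+\frac\alpha2\norm{\cdot-z}^2$. For a table of points $\phi^k_1,\dots,\phi^k_n$, define
\begin{equation}\label{corr}
D^k_i=\nabla f_i(\phi^k_i)-\mu\phi^k_i-\frac1n\sum_{j=1}^n\big(\nabla f_j(\phi^k_j)-\mu\phi^k_j\big).
\end{equation}

\begin{algorithm}[ht]
\caption{BS-Point-SAGA \citep{ZSC}}\label{alg:point}
\begin{algorithmic}[1]
\REQUIRE $\alpha>0$ and $x_0=\phi^0_1=\dots=\phi^0_n\in\R^d$.
\FOR{$k=0,1,\dots$}
\STATE Draw $i_k$ and set $x_{k+1}=\operatorname{prox}^\alpha_{i_k}\big(x_k+D^k_{i_k}/\alpha\big)$.
\STATE Set $\phi^{k+1}_{i_k}=x_{k+1}$, and $\phi^{k+1}_j=\phi^k_j$ for $j\ne i_k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[{\citealp[Theorem 3]{ZSC}}]\label{thm:point}
The cubic
\[
2q^3-(4n-6)q^2-(2n\kappa+4n-6)q-(n\kappa+n-2)
\]
has exactly one positive root $q$, and $q\le2n+\sqrt{n\kappa}$. With $\alpha=q\mu$, Algorithm~\ref{alg:point} satisfies $\E_{i_k}[T_{k+1}]\le\rho T_k$, where
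\[
T_k=\frac\lambda n\sum_{j=1}^n\norm{\nabla h_j(\phi^k_j)}^2+\norm{x_k-\xs}^2,\qquad
\lambda=\frac n{\alpha^2}+\frac{2(\alpha+\mu)(n-1)}{\alpha^2(L-\mu)} .
\]
\end{theorem}

The iteration complexity is thus $O\big((n+\sqrt{n\kappa})\log\frac1\epsilon\big)$ for expected squared distance $\epsilon$. The proof is in Appendix~\ref{app:point}.

\section{Comparison of the Proofs}\label{sec:compare}

For G-TM, \citet{ZSC} combine a function-value lemma with a residual term, two interpolation inequalities and a mirror descent identity. The product of two consecutive gradients must then be cancelled. The other proofs cited above reach the corresponding cancellation through an algebraic identity. In the chain \eqref{chain} this product never appears, and there are no multipliers to find.

For BS-SVRG, the original proof adds a second-moment bound and cancels a further inner product by the choice of $\tau_z$. It then splits into two cases, one of which uses Young's inequality with a parameter solved from a quadratic equation. Here the single inequality \eqref{key} replaces both the mirror descent lemma and the moment bound. The square $\norm{z^+}^2$ is never expanded, and constraint (b) is the discriminant condition of the one quadratic form left over. For BS-SAGA, the recursion for the average stored gradient and the Young step also disappear.

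The original verification of Proposition~\ref{prop:ill} differentiates several auxiliary functions and applies Descartes' rule of signs. Ours uses convexity and a few explicit numerical values. For BS-Point-SAGA the original proof was already short, and we only remove the operator lemma.

\section{Conclusion}

The guarantees of the three gradient-based shifted methods follow from comparing an upper model with a tangent plane at one point. In the stochastic methods, that point is chosen so that the slope of the gap is the next iterate. We do not improve the rates. The argument also keeps a limitation of the original one: the bounds \eqref{sandwich} must hold on all of $\R^d$, because they are used at points that the algorithms never visit.

\begin{thebibliography}{99}

\bibitem[Allen-Zhu(2017)]{Katyusha}
Z.~Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. \emph{STOC}, 2017.

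\bibitem[Condat and Richt\'arik(2024)]{CR}
L.~Condat and P.~Richt\'arik. A simple linear convergence analysis of the Point-SAGA algorithm. arXiv:2405.19951, 2024.

\bibitem[Cyrus et~al.(2018)]{RMM}
S.~Cyrus, B.~Hu, B.~Van Scoy and L.~Lessard. A robust accelerated optimization algorithm for strongly convex functions. \emph{American Control Conference}, 2018.

\bibitem[d'Aspremont et~al.(2021)]{AM}
A.~d'Aspremont, D.~Scieur and A.~Taylor. Acceleration methods. \emph{Foundations and Trends in Optimization}, 5, 2021. arXiv:2101.09545.

\bibitem[Defazio(2016)]{PointSAGA}
A.~Defazio. A simple practical accelerated method for finite sums. \emph{NIPS}, 2016.

\bibitem[Johnson and Zhang(2013)]{SVRG}
R.~Johnson and T.~Zhang. Accelerating stochastic gradient descent using predictive variance reduction. \emph{NIPS}, 2013.

\bibitem[Nesterov(2018)]{Nesterov}
Y.~Nesterov. \emph{Lectures on Convex Optimization}. Springer, 2018.

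\bibitem[Park et~al.(2023)]{PPR}
C.~Park, J.~Park and E.~K. Ryu. Factor-$\sqrt2$ acceleration of accelerated gradient methods. \emph{Applied Mathematics \& Optimization}, 88, 2023.

\bibitem[Taylor and Drori(2023)]{ITEM}
A.~Taylor and Y.~Drori. An optimal gradient method for smooth strongly convex minimization. \emph{Mathematical Programming}, 199, 2023.

\bibitem[Taylor et~al.(2017)]{THG}
A.~Taylor, J.~Hendrickx and F.~Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. \emph{Mathematical Programming}, 161, 2017.

\bibitem[Upadhyaya et~al.(2026)]{ProxITEM}
M.~Upadhyaya, D.~Berg Thomsen, A.~Dieuleveut and A.~Taylor. An optimal first-order method for smooth and strongly convex composite optimization and its stationary limit. arXiv:2605.22929, 2026.

\bibitem[Van Scoy et~al.(2018)]{TM}
B.~Van Scoy, R.~Freeman and K.~Lynch. The fastest known globally convergent first-order method for minimizing strongly convex functions. \emph{IEEE Control Systems Letters}, 2, 2018.

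\bibitem[Zhou et~al.(2020)]{ZSC}
K.~Zhou, A.~M.-C. So and J.~Cheng. Boosting first-order methods by shifting objective: New schemes with faster worst-case rates. arXiv:2005.12061, 2020.

\bibitem[Zhou et~al.(2021)]{ZTSC}
K.~Zhou, L.~Tian, A.~M.-C. So and J.~Cheng. Practical schemes for finding near-stationary points of convex finite-sums. arXiv:2105.12062, 2021.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:gap}}\label{app:gap}

By \eqref{sandwich}, $Q_\psi$ is a nonnegative quadratic, and its Hessian is the identity. Therefore
\[
0\le Q_\psi\big(u-\nabla Q_\psi(u)\big)=Q_\psi(u)-\half\norm{\nabla Q_\psi(u)}^2 .
\]
Taking $u=x$ and $y=\mathbf 0$ gives the first inequality of \eqref{star}. Taking $u=x=\mathbf 0$ gives the second. \qed

\section{Proof for Section~\ref{sec:det} (Theorem~\ref{thm:gtm})}\label{app:gtm}

Write $x,y,z,z^+$ for $y_{k-1},y_k,z_k,z_{k+1}$. Put $\alpha=\alpha_k$, $\tau=\tau^x_k$, $\sigma=1-\tau$ and $g=\nabla h(y)$. In normalized units $\tau^z_k=\sigma$, and the constraints say that $\theta:=\tau-\mu\sigma=L\tau-\mu$ is at most $2\alpha$ and that $\sigma\le\rho$. Since $\nabla f(\cdot)=\nabla h(\cdot)+\mu\,(\cdot)$, the iteration is
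\[
y=\sigma\hat x+\theta z,\qquad(\alpha+\mu)z^+=\alpha z-g .
\]
Test at the point $\sigma\hat x+g$. The tangent inequality at $y$, convexity and \eqref{vertex} give, in this order,
\begin{equation}\label{chain}
h(y)+\innr{g,g-\theta z}\;\le\;h(\sigma\hat x+g)\;\le\;\sigma h(\hat x+g)+\tau h(g)\;\le\;\sigma V(x)+\half\norm g^2 .
\end{equation}
That is, $V(y)+\norm g^2-\theta\innr{g,z}\le\sigma V(x)$. Because $\lambda=\theta(\alpha+\mu)^2/\alpha$ and $\theta\le2\alpha$,
\[
T_{k+1}=V(y)+\frac\theta{2\alpha}\norm{\alpha z-g}^2\le\sigma V(x)+\frac{\theta\alpha}2\norm z^2\le\rho T_k .
\]
The last step uses $\sigma\le\rho$, $V\ge0$ and $\theta\alpha=\rho\lambda$. \qed

\section{Proofs for Section~\ref{sec:vr}}\label{app:vr}

Put $\tau=\tau_x$, $\sigma=1-\tau$ and $r=1+\alpha/\mu$. In normalized units, \eqref{params} says
\begin{equation}\label{coeff}
\tau-\mu\tau_z=\sigma\alpha,\qquad\tau_z=\sigma-\delta .
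\end{equation}

\subsection{Proof of Theorem~\ref{thm:svrg}}

For $c_1=\sigma/4$, the left side of \eqref{disc} is $\sigma(1+\tau)^2/4$, so \eqref{disc} is exactly (b). It therefore suffices to prove the contraction under (a) and \eqref{disc}.

Write $x,y,z,z^+,i$ for $\tilde x_s,y^s_k,z^s_k,z^s_{k+1},i_k$, and put $g=\nabla h(y)$, $\tilde g=\nabla h(x)$. Take the test point $u=\hat x+\alpha z$. By \eqref{coeff}, the two updates are
\[
y=\sigma u+\delta\tilde g,\qquad
(\alpha+\mu)z^+=\alpha z-\big(\nabla h_i(y)-\nabla h_i(x)+\tilde g\big)=\nabla Q_{h_i}(u).
\]
Thus $\half(\alpha+\mu)^2\norm{z^+}^2\le Q_{h_i}(u)$ for every $i$, by Lemma~\ref{lem:gap}. The point $u$ does not depend on $i$, and the average of the $Q_{h_i}$ is $Q_h$. Hence
\begin{equation}\label{key}
\half(\alpha+\mu)^2\,\E_i\norm{z^+}^2\le Q_h(u)=V(x)+\half\alpha^2\norm z^2-\big[h(y)+\innr{g,u-y}\big].
\end{equation}
Since $\sigma(u-y)=\tau y-\delta\tilde g$, the second inequality of \eqref{star} gives
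\[
\sigma\big[h(y)+\innr{g,u-y}\big]\ge h(y)+\tfrac\tau2\norm g^2-\delta\innr{g,\tilde g}.
\]
Multiply \eqref{key} by $\sigma$ and insert this bound. In terms of $W=h-c_1\norm{\nabla h}^2$, the result is
\begin{align*}
W(y)+\tfrac{\sigma\alpha^2}{2}\rho^{-1}\E_i\norm{z^+}^2\le{}&\sigma W(x)+\tfrac{\sigma\alpha^2}2\norm z^2\\
&-\half\Big[(\tau+2c_1)\norm g^2-2\delta\innr{g,\tilde g}+\sigma(1-2c_1)\norm{\tilde g}^2\Big].
\end{align*}
The bracket is nonnegative by \eqref{disc}, so we drop it. Take expectations and sum over $k=0,\dots,m-1$ with weights $\rho^{-k}/\widetilde\omega$. The distances telescope, and we obtain
\begin{equation}\label{epoch}
\E\Big[W(\tilde x_{s+1})+\frac{\sigma\alpha^2}{2\widetilde\omega}\rho^{-m}\norm{z^{s+1}_0}^2\Big]\le\sigma W(\tilde x_s)+\frac{\sigma\alpha^2}{2\widetilde\omega}\norm{z^s_0}^2 .
\end{equation}
The left side is $\E[T_{s+1}]$. By (a) and $W\ge0$, the right side is at most $\rho^mT_s$. \qed

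\subsection{Proof of Proposition~\ref{prop:ill}}

For any parameters, the definition of $\delta$ gives
\begin{equation}\label{tausigma}
\tau=\frac{r-\delta}{r+\kappa-1},\qquad\sigma=\frac{\kappa-1+\delta}{r+\kappa-1}.
\end{equation}
Here $r=\sqrt{cm\kappa}$ and $\delta=r/(c\kappa)=m/r=\sqrt{m/(c\kappa)}$. Thus $0<\delta<0.45$, and also $\kappa\ge8/3$. By \eqref{tausigma}, $\tau/\sigma=\delta R$, where
\[
R=\frac{c\kappa-1}{\kappa-1+\delta}=c+\frac{c(1-\delta)-1}{\kappa-1+\delta}.
\]
The last numerator lies in $(1,c-1)$ and its denominator in $(5/3,\kappa)$. Hence $c+1/\kappa<R<5.4$.

\emph{Condition (b).} We have $\tau/\sigma<5/2$, so $\tau<5/7$. The function $(1+t)^2(1-t)$ first increases and then decreases on $[0,5/7]$. Its minimum there is $288/343>0.81>4\delta^2$.

\emph{Condition (a).} Since $1/\sigma=1+\delta R$ and $\rho=(1-\delta/m)^2$, we must show
\[
S_m(\delta):=\frac{(1-\delta/m)^{-2m}-1}{\delta}\le R .
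\]
As a chord slope of a convex function, $S_m(\delta)$ increases with $\delta$. It decreases with $m$, because $(1-\delta/m)^m$ increases with $m$. Moreover,
\[
S_3(0.45)<3.68<c,\qquad S_2(0.4)<3.61<c,\qquad S_2(0.45)<3.94 .
\]
The first two bounds settle every case except $m=2$, $\delta>0.4$. In that case $1/\kappa=c\delta^2/2>0.08c$, so $R>1.08c>4$ and the third bound applies. \qed

\subsection{Proof of Proposition~\ref{prop:well}}

Now $r=3\kappa/2$, $\delta=\kappa/(4m)<1/3$ and $\tau\ge\frac56\cdot\frac35=\half$. By \eqref{tausigma},
\[
\sigma=\frac{(\kappa-1)+\delta}{\frac52(\kappa-1)+\frac32}\ge\frac{2\delta}3,
\qquad\text{so}\qquad(1+\tau)^2\sigma\ge\frac{3\delta}2\ge4\delta^2 .
\]
Thus (b) holds, and with it \eqref{epoch}, whose derivation did not use (a). Finally, $\sigma\le\half$ and $\rho^{-m}\ge1+2m/r>2$. With the stated $\lambda$, \eqref{epoch} gives $\E[T_{s+1}]\le\half T_s$. \qed

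\subsection{BS-SAGA}\label{app:saga}

The method starts from $z_0=\phi^0_1=\dots=\phi^0_n$. At iteration $k$ it draws $i=i_k$ and sets, with $D^k_i$ as in \eqref{corr},
\begin{align*}
\phi^{k+1}_i&=\tau_xz_k+(1-\tau_x)\phi^k_i+\frac{\tau_z}n\sum_{j=1}^n\big(\mu(\phi^k_j-z_k)-\nabla f_j(\phi^k_j)\big),\\
z_{k+1}&=M_\alpha\big(z_k,\ \phi^{k+1}_i,\ \nabla f_i(\phi^{k+1}_i)-D^k_i\big).
\end{align*}
The other entries of the table are kept. Let $\Phi_k=\frac1n\sum_jh_j(\phi^k_j)$.

\begin{apptheorem}[{\citealp[Theorem C.1]{ZSC}}]
Let $\tau_x=\frac{\alpha+\mu}{\alpha+L}$, and let $\alpha>0$ solve $1-\tau_x/n=\rho$. Then $T_k=\Phi_k+\frac\lambda2\norm{z_k-\xs}^2$, with $\lambda=\frac{(1-\tau_x)(\alpha+\mu)^2}{(L-\mu)n}$, satisfies $\E_{i_k}[T_{k+1}]\le\rho T_k$.
\end{apptheorem}

\begin{proof}
Put $\bar g=\frac1n\sum_j\nabla h_j(\phi^k_j)$. Since $\sum_j\nabla f_j(\mathbf 0)=\mathbf 0$,
\begin{equation}\label{shiftcorr}
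D^k_i=\nabla f_i(\mathbf 0)+\nabla h_i(\phi^k_i)-\bar g .
\end{equation}
Take $x=\phi^k_i$, $y=\phi^{k+1}_i$ and $u=x+v$, where $v=\alpha z_k-\bar g$. As $\delta=0$, \eqref{coeff} and \eqref{shiftcorr} turn the updates into $y=\sigma u$ and $(\alpha+\mu)z_{k+1}=\nabla Q_{h_i}(u)$. By \eqref{star},
\[
\sigma\big[h_i(y)+\innr{\nabla h_i(y),u-y}\big]=\sigma h_i(y)+\tau\innr{\nabla h_i(y),y}\ge h_i(y).
\]
So Lemma~\ref{lem:gap}, multiplied by $\sigma$, gives
\[
h_i(y)+\tfrac\sigma2(\alpha+\mu)^2\norm{z_{k+1}}^2\le\sigma\big[h_i(x)+\innr{\nabla h_i(x),v}+\half\norm v^2\big].
\]
The bracket on the right has mean $\Phi_k+\half\alpha^2\norm{z_k}^2-\half\norm{\bar g}^2$. Average over $i$, divide by $n$ and add $(1-\frac1n)\Phi_k$ to both sides. This yields
\[
\E_{i_k}[T_{k+1}]\le\Big(1-\frac\tau n\Big)\Phi_k+\frac{\rho\lambda}2\norm{z_k}^2=\rho T_k.\qedhere
\]
\end{proof}

\section{Proof for Section~\ref{sec:prox} (Theorem~\ref{thm:point})}\label{app:point}

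Put $i=i_k$, $b=\alpha+\mu$ and $G_k=\frac1n\sum_j\norm{\nabla h_j(\phi^k_j)}^2$, and let $\bar g$ be as in \eqref{shiftcorr}. By that identity, the optimality condition of the proximal step is
\[
b\,x_{k+1}+\nabla h_i(x_{k+1})=\alpha x_k+\big(\nabla h_i(\phi^k_i)-\bar g\big).
\]
Take squared norms and average over $i$. On the left, \eqref{star} gives $\innr{\nabla h_i(x_{k+1}),x_{k+1}}\ge\norm{\nabla h_i(x_{k+1})}^2$. On the right, the term in parentheses has mean zero and second moment at most $G_k$. Since $\E_i\norm{\nabla h_i(x_{k+1})}^2=n\E_i[G_{k+1}]-(n-1)G_k$, we obtain
\[
\E_i\big[b^2\norm{x_{k+1}}^2+n(1+2b)G_{k+1}\big]\le\alpha^2\norm{x_k}^2+\big(n(1+2b)-2b\big)G_k=\alpha^2T_k .
\]
The left side equals $b^2\E_i[T_{k+1}]$ provided that $n(1+2b)=b^2\lambda$, that is, $1-\rho=\frac{2b}{n(1+2b)}$. With $r=1+\alpha/\mu$ and $b=r/(\kappa-1)$, this condition reads
\[
\frac{2r-1}{r^2}=\frac{2r}{n(2r+\kappa-1)} .
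\]
Clearing denominators and putting $r=q+1$ gives the stated cubic. For $r\ge1$, the left side decreases strictly from $1$ to $0$, while the right side increases and stays in $(0,1)$. So there is exactly one root $r>1$. It satisfies $r^2\le2nr+n\kappa$, and hence $q<r\le2n+\sqrt{n\kappa}$. \qed

\end{document}
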